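# Verifying Graph Properties using Edge Counting Queries: A Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyzin and Srivastava showed that a constant number of random edge counting queries can check whether a hidden graph equals a given graph. We ask which graph *properties* can be checked this cheaply. We prove that every hereditary property either can be verified with $O(\lg n)$ queries or requires $\Omega(n/\lg n)$, and we characterize the properties on each side. For properties closed under taking subgraphs we obtain a trichotomy: the complexity is $O(1)$, $\Theta(\lg n)$, or $\Omega(n/\lg n)$, according to elementary graph-theoretic conditions. Above the gap, every exponent between 1 and 2 occurs.

## 1 Introduction

An experimenter often has a hypothesis about the shape of a network without having a candidate for the network itself. Suppose we can count the reactions inside any pool drawn from $n$ chemicals, and we suspect that two unknown reagents are responsible for all of them. Consider three versions of this hypothesis:

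1. Some two vertices cover all the edges.
2. Some two *non-adjacent* vertices cover all the edges.
3. Some two vertices cover all the edges, and the graph is bipartite.

We will see that checking them takes $O(1)$, $\Theta(\lg n)$, and $\Theta(n/\lg n)$ measurements, respectively. The purpose of this paper is to explain where these three rates come from.

We access a hidden graph $G=(V,E)$ on $n$ vertices through the following queries:

- **Edge counting query (EC)**: given $Q\subseteq V$, report how many edges have both ends in $Q$.
- **Edge detection query (ED)**: given $Q\subseteq V$, report only whether that number is positive.

A *property* $\mathcal P$ is a nonempty class of graphs closed under isomorphism. It is *nontrivial* if some graph lies outside it. To *verify* $\mathcal P$ is to decide whether $G\in\mathcal P$, with no promise on $G$. Let $q_{\mathcal P}(n)$ be the least worst-case number of **EC** queries with which an adaptive randomized algorithm does this with error at most $1/3$. Implied constants may depend on $\mathcal P$.

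We treat two families. **Hereditary** properties are closed under deleting vertices; examples are being chordal, split, or perfect. **Monotone** properties are also closed under deleting edges; examples are planarity and $k$-colorability.

Our main result, Theorem 7, says that no hereditary property has complexity strictly between $\lg n$ and $n/\lg n$, and tells which side a given property is on. Theorem 11 gives a second gap for monotone properties and identifies those that are as cheap to verify as a single graph. We review earlier work and then devote one section to each family.

## 2 Previous Work

Reyzin and Srivastava [18] introduced verification with **EC** queries. Their test for equality with a given graph makes $O(1)$ queries and is a quadratic relative of Freivalds' fingerprinting [9]. They also observed that properties of the degree sequence take $O(n)$ queries. Grebinski and Kucherov [10] learn an arbitrary graph with $O(n^2/\lg n)$ queries, so this bound holds for every property.

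The closest later work is by Rashtchian, Woodruff and Zhu [17], who study queries $x^TAy$ to the adjacency matrix $A$. These include **EC** queries. They recognize stars and perfect matchings with $O(1)$ queries and show that detecting a triangle takes $\Omega(n^2/\lg n)$. Small vertex covers can be detected by hashing vertices into buckets, as Chitnis et al. [8] do in streams and Bishnu et al. [6] do with queries. We borrow this idea in Proposition 10. These results concern particular problems, and we know of no earlier classification for **EC** queries.

In two neighboring models the picture is uniform. If only single pairs can be queried, every non-constant property closed under edge deletion needs $\Omega(n^2)$ deterministic queries [19]. If only graphs far from the property must be rejected, every hereditary property needs $O(1)$ queries [2].

Our structural tool comes from the enumeration of hereditary classes [1, 4]. Two vertices are *twins* if every other vertex is adjacent to both or to neither. This is an equivalence relation, and each class is a clique or an independent set. The number of classes is the (neighborhood) *diversity* of the graph [13]. We use the following theorem; see Lozin [14].

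**Fact A.** *For every $p$, every graph of sufficiently large diversity contains distinct vertices $u_1,\dots,u_p,v_1,\dots,v_p$ such that each of $\{u_i\}$ and $\{v_j\}$ is a clique or an independent set and, for one relation $\bowtie$ among $=$, $\ne$, $\le$, the vertices $u_i,v_j$ are adjacent exactly when $i\bowtie j$.*

Our main lower bounds use a theorem of Bar-Yossef et al. [5], in the form used in [16].

**Fact B.** *Fix $b\ge2$. Alice holds $x\in\{0,\dots,b\}^N$ and Bob holds $y\in\{0,\dots,b\}^N$. They are promised that $y_j-x_j\in\{0,1\}$ for all $j$, except possibly for one $j$ with $(x_j,y_j)=(0,b)$. Deciding whether the exception occurs takes $\Omega(N)$ bits of randomized communication.*

## 3 Verifying Hereditary Properties

We start with an example of the obstacle. Suppose all edges touch two known vertices, so that every other vertex has a type in $\{0,1\}^2$ recording its neighbors. A query sees these types only through their sum. Since $(1,1)=(1,0)+(0,1)-(0,0)$, one vertex of type $(1,1)$ is hard to notice among many vertices of the other three types. The following definitions extend this to types that may be adjacent to one another.

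A **template** is a symmetric 0/1 matrix $B$ indexed by a finite set of types $S\sqcup I$. A **blow-up** of it has exactly one vertex of each type in $S$ and any number of vertices of each type in $I$. Distinct vertices of types $a,a'$ are adjacent iff $B_{aa'}=1$. A property *contains* the template if it contains all of its blow-ups.

For $w\in\mathbb Z^{S\cup I}$ put $\ell(w)=\sum_a w_aB_{aa}$. A **hybrid** is an integer vector $w$ supported on $I$ such that

$$\sum_a w_a=1,\qquad w^TBw=\ell(w),\qquad Bw\in\{0,1\}^{S\cup I}.$$

For example, the unit vectors $e_a$ with $a\in I$ are hybrids. A **hybrid blow-up** is a graph with adjacency matrix $A$ whose vertices can be given labels $w_v$ so that

- each $e_s$ with $s\in S$ is used exactly once, and all other labels are hybrids;
- $A_{uv}=w_u^TBw_v$ whenever $u\neq v$.

In a hybrid blow-up, a query depends only on the sum of the labels in it:

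$$2\,\mathbf{EC}(Q)=\sigma^TB\sigma-\ell(\sigma),\qquad\text{where }\sigma=\sum_{v\in Q}w_v. \tag{1}$$

We call $\mathcal P$ **closed** if, whenever it contains a template, it contains all hybrid blow-ups of that template.

We prove the lower bounds first. An *affine combination* will always have integer coefficients summing to 1.

**Lemma 1** *Let $T\subset\mathbb Z^r$ be finite, and let $w\notin T$ be an affine combination of members of $T$. A hidden list $\omega_1,\dots,\omega_N$ has all its entries in $T$, except possibly for one entry equal to $w$. A linear query returns $\sum_j\langle c_j,\omega_j\rangle$, for integer vectors $c_j$ with entries bounded by a fixed polynomial in $N$. Deciding whether $w$ occurs takes $\Omega(N/\lg N)$ linear queries.*

*Proof.* Write $w=t_1-t_1'+t_2-t_2'+\dots+t_b$ with all terms in $T$. Since $w\notin T$, we have $b\ge2$. Choose $t'_b\in T$ arbitrarily and define

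$$f(x)=\sum_{i\le x}(t_i'-t_i)\quad(0\le x\le b),\qquad g(0)=t_1,\qquad g(y)=t_y-f(y-1)\quad(1\le y\le b).$$

Then $f(0)+g(0)=t_1$, and for $y\geq1$ we have $f(y-1)+g(y)=t_y$ and $f(y)+g(y)=t'_y$. Also $f(0)+g(b)=w$.

Given an instance of Fact B, set $\omega_j=f(x_j)+g(y_j)$. This list satisfies our promise, and it contains $w$ iff the exception occurs. The answer to a linear query is the sum of a number known to Alice and a number known to Bob, each of $O(\lg N)$ bits. So $q$ queries can be simulated with $O(q\lg N)$ bits. $\square$

**Proposition 2** *If a hereditary property $\mathcal P$ is not closed, then $q_{\mathcal P}(n)=\Omega(n/\lg n)$.*

*Proof.* Let $F\notin\mathcal P$ be a hybrid blow-up of a template contained in $\mathcal P$, and let $w_1,\dots,w_h$ be its hybrid labels, one for each vertex outside $S$. Put $T=\{e_a:a\in I\}^h$ and $w=(w_1,\dots,w_h)$. Then $w$ is an affine combination of members of $T$: give $(e_{a_1},\dots,e_{a_h})$ the coefficient $\prod_i(w_i)_{a_i}$. Also $w\notin T$, since $F$ is not an ordinary blow-up.

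Let $N=\lfloor (n-|S|)/h\rfloor$. From a list as in Lemma 1, build a graph with one vertex of each type in $S$ and $N$ blocks of $h$ vertices, where block $j$ is labeled by $\omega_j$. Give any leftover vertices a fixed type in $I$. Set $A_{uv}=w_u^TBw_v$ for $u\ne v$. These numbers are 0 or 1. Within a block labeled $w$ they are the adjacencies of $F$, and in every other pair one label is a unit vector.

If $w$ does not occur, the graph is a blow-up and lies in $\mathcal P$. If $w$ occurs, the graph has $F$ as an induced subgraph and lies outside $\mathcal P$. By (1), each **EC** query can be answered with $|I|$ linear queries, so Lemma 1 applies. $\square$

**Proposition 3** *If a nontrivial hereditary property $\mathcal P$ has unbounded diversity, then $q_{\mathcal P}(n)=\Omega(n/\lg n)$.*

*Proof.* By Fact A and the pigeonhole principle, there are a relation $\bowtie$ and bits $\gamma,\gamma'$ such that $\mathcal P$ contains the following graph $L_p$ for every $p$. Its vertices are $u_1,\dots,u_p,v_1,\dots,v_p$. Pairs of $u$'s have adjacency $\gamma$, pairs of $v$'s have adjacency $\gamma'$, and $u_iv_j$ is an edge iff $i\bowtie j$.

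Call a graph *two-sided* if its vertices split into a set $U$ whose pairs have adjacency $\gamma$ and a set $W$ whose pairs have adjacency $\gamma'$. There are two cases.

*Case 1: some two-sided graph $F$ is not in $\mathcal P$.* Let $U,W$ be its sides and $w\in\{0,1\}^{U\times W}$ the matrix of edges between them. Let $T$ consist of the matrices $\big([\iota(u)\bowtie\kappa(v)]\big)_{u,v}$, where $\iota$ and $\kappa$ are injections of $U$ and $W$ into the positive integers. These describe induced subgraphs of the graphs $L_p$, so $w\notin T$.

For any $(u,v)\in U\times W$, take $\iota(u)=\kappa(v)=2$ and make all other values larger. Changing $\kappa(v)$ to 1 flips the entry $(u,v)$ and no other. Thus every unit matrix is a difference of two members of $T$, and $w$ is an affine combination of members of $T$.

From a list as in Lemma 1, build a two-sided graph on $N=\lfloor n/|V(F)|\rfloor$ copies of $U\cup W$. Inside copy $j$, join the sides according to $\omega_j$. For $j\ne j'$, join all of the $j$th copy of $U$ to all of the $j'$th copy of $W$ if $j\bowtie j'$, and put no edges between them otherwise. Leftover vertices form part of one more copy, with a fixed matrix from $T$.

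If $w$ does not occur, we can shift the injections of successive copies into successive disjoint intervals. This shows that the graph is an induced subgraph of some $L_p$, so it is in $\mathcal P$. If $w$ occurs, the graph contains an induced $F$. Each **EC** query is a known constant plus a linear query, so Lemma 1 applies.

*Case 2: $\mathcal P$ contains every two-sided graph.* Take any $F\notin\mathcal P$, with vertices $1,\dots,h$ and adjacencies $F_{ij}$. Consider the template with $S=\varnothing$, $I=\{a_1,\dots,a_h,c_0,\dots,c_h\}$, and

$$B_{a_ia_j}=\gamma,\qquad B_{c_ic_j}=\gamma',\qquad B_{a_ic_j}=[i=j].$$

Its blow-ups are two-sided, so $\mathcal P$ contains it. Define

$$w_i=e_{a_i}+\sum_{j>i}(F_{ij}-\gamma)(e_{c_j}-e_{c_0}).$$

The $a_j$-coordinate of $Bw_i$ is $F_{ij}$ if $j>i$ and $\gamma$ otherwise. Its $c_j$-coordinate is $[i=j]$. Hence $w_i^TBw_i=\gamma=\ell(w_i)$, so $w_i$ is a hybrid, and $w_j^TBw_i=F_{ij}$ for $j>i$. Thus $F$ is a hybrid blow-up, $\mathcal P$ is not closed, and Proposition 2 applies. $\square$

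We now show that these are the only two obstacles. We need a standard finiteness fact.

**Lemma 4** *If a hereditary property $\mathcal P$ has bounded diversity, there is an $m\ge2$ such that every graph outside $\mathcal P$ has an induced subgraph outside $\mathcal P$ on at most $m$ vertices.*

*Proof.* Let $d$ bound the diversity. A minimal graph outside $\mathcal P$ is a graph in $\mathcal P$ plus one vertex, so it has at most $2d+1$ twin classes. It is therefore described by one of finitely many 0/1 matrices together with a vector of class sizes. For a fixed matrix, the vectors of minimal graphs form an antichain in the coordinatewise order. Such an antichain is finite by Dickson's lemma. $\square$

**Theorem 5** *If a hereditary property $\mathcal P$ is closed and has bounded diversity, then $q_{\mathcal P}(n)=O(\lg n)$. The algorithm rejects only after finding an induced subgraph of bounded size that lies outside $\mathcal P$.*

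*Proof.* Let $d$ bound the diversity and take $m$ from Lemma 4. The algorithm maintains a set $X\subseteq V$, initially empty, and works in rounds.

- *Step 1*: Learn $G[X]$ by querying its pairs. If $G[X]\notin\mathcal P$, reject.
- *Step 2*: Search for a *bad pair* outside $X$. If one is found, add both vertices to $X$ and begin a new round.
- *Step 3*: Search for a *bad vertex* outside $X$. If one is found, add it to $X$ and begin a new round. Otherwise accept.

To define "bad", let $I$ be the set of twin classes of $G[X]$ with at least $m$ vertices, and let $S$ be the set of remaining vertices of $X$. Their adjacencies give a template $B$ (with $B_{ss}=0$ for $s\in S$) of which $G[X]$ is a blow-up. In any blow-up of $B$, every induced subgraph on at most $m$ vertices also occurs in $G[X]$. So once Step 1 is passed, $\mathcal P$ contains this template.

For $v\notin X$, let $z_v\in\{0,1\}^X$ record the neighbors of $v$ in $X$. For $a\in I$, let $z_a$ be the vector that an additional vertex of type $a$ would have. For $w\in\mathbb Q^I$, the vector $\sum_aw_az_a$ is $Bw$ with some coordinates repeated. In particular it vanishes only if $Bw=0$. Hence $\beta(z_a,z_{a'})=B_{aa'}$ consistently defines a symmetric bilinear form on the span of the $z_a$. Extend it to a symmetric bilinear form $\beta$ on $\mathbb Q^X$. Let $\Lambda$ be the group of integer combinations of the vectors $(1,z_a,B_{aa})$, $a\in I$.

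- A pair $u\ne v$ is **bad** if $A_{uv}\ne\beta(z_u,z_v)$.
- A vertex $v$ is **bad** if $y_v:=(1,z_v,\beta(z_v,z_v))\notin\Lambda$.

*If nothing is bad, then $G\in\mathcal P$.* For $v\notin X$, write $y_v=\sum_aw_a(1,z_a,B_{aa})$ with integers $w_a$. The first component gives $\sum_a w_a=1$. The second shows that $Bw$ is the 0/1 vector of adjacencies between $v$ and the types in $X$. The third gives $\ell(w)=\beta(z_v,z_v)=w^TBw$. So $w$ is a hybrid, and we use it as the label $w_v$. Label the vertices of $X$ by their unit vectors. For distinct $u,v\notin X$ we have $A_{uv}=\beta(z_u,z_v)=w_u^TBw_v$. Thus $G$ is a hybrid blow-up, and it lies in $\mathcal P$ because $\mathcal P$ is closed.

*The number of rounds is bounded.* We use the potential

$$\Phi(X)=\sum_C\min(|C|,m),$$

where $C$ ranges over the twin classes of $G[X]$. While $G[X]\in\mathcal P$, it is at most $dm$. Let $X'$ arise by adding a bad vertex or pair. The classes $C'$ of $G[X']$, restricted to $X$, refine those of $G[X]$. Therefore

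$$\Phi(X')\ \ge\ \sum_{C'}\min(|C'\cap X|,m)\ \ge\ \Phi(X).$$

Suppose equality holds. Then each new vertex $v$ is a twin in $G[X']$ of at least $m\ge2$ old vertices, all in one class $a\in I$. This forces $z_v=z_a$, and so $y_v=(1,z_a,B_{aa})\in\Lambda$. If there are two new vertices $u,v$, with classes $a',a$, then comparing $v$ with one of its old twins gives $A_{uv}=B_{a'a}=\beta(z_u,z_v)$. So neither a bad vertex nor a bad pair was added, a contradiction.

Hence $\Phi$ increases with every addition. At most $dm+1$ rounds pass Step 1, and $|X|=O(1)$ throughout.

*Finding a bad pair.* For disjoint sets $Y,Y'$, the number of edges between them is

$$\operatorname{cut}(Y,Y')=\mathbf{EC}(Y\cup Y')-\mathbf{EC}(Y)-\mathbf{EC}(Y').$$

For $Q\subseteq V\setminus X$, the sum $z(Q)=\sum_{v\in Q}z_v$ has coordinates $\operatorname{cut}(\{x\},Q)$, so it costs $O(1)$ queries. For disjoint $Y,Y'\subseteq V\setminus X$, the same is then true of

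$$D(Y,Y')=\operatorname{cut}(Y,Y')-\beta(z(Y),z(Y'))=\sum_{u\in Y,\,v\in Y'}\big(A_{uv}-\beta(z_u,z_v)\big).$$

Assign the vertices outside $X$ independently and uniformly to two parts, and let $Y,Y'$ be uniformly random subsets of the respective parts. A given bad pair is separated with probability $1/2$. In that event, Freivalds' argument applied on each side gives $D(Y,Y')\ne0$ with probability at least $1/4$. Since $D$ is additive in each argument, we can then repeatedly halve $Y$ or $Y'$ while keeping $D\neq0$. This reaches a bad pair in $O(\lg n)$ queries.

*Finding a bad vertex.* If there is no bad pair, then for all $Q\subseteq V\setminus X$,

$$\sum_{v\in Q}y_v=\Big(|Q|,\ z(Q),\ \beta(z(Q),z(Q))-2\,\mathbf{EC}(Q)\Big).$$

The right side costs $O(1)$ queries. If $v$ is bad, two sets that differ only in $v$ cannot both have their sums in $\Lambda$. So a uniformly random $Q$ has its sum outside $\Lambda$ with probability at least $1/2$. Repeated halving then reaches a bad vertex in $O(\lg n)$ queries.

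If Step 2 overlooked a bad pair, this halving may get stuck, and we report that nothing was found. The displayed identity always holds for singletons, so any vertex reported is truly bad.

Finally, repeat each random choice a constant number of times, so that a round in which something is bad accepts with probability at most $1/(3(dm+1))$. Graphs in $\mathcal P$ are never rejected, and graphs outside $\mathcal P$ are accepted with probability at most $1/3$. $\square$

**Proposition 6** *If a hereditary property $\mathcal P$ has bounded diversity, then $q_{\mathcal P}(n)=O(n/\lg n)$.*

*Proof.* Run the same algorithm, but call $v$ bad if $z_v\notin\{z_a:a\in I\}$. A subset of an $n$-element set can be determined from the sizes of its intersections with $O(n/\lg n)$ sets [7]. Applying this to the neighborhood of each $x\in X$ reveals every $z_v$, which implements Step 3. If nothing is bad, $G$ is an ordinary blow-up and lies in $\mathcal P$. The bound on the rounds still holds, since we showed that equality of potentials forces $z_v=z_a$. $\square$

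Together these results give the classification.

**Theorem 7** *Let $\mathcal P$ be a nontrivial hereditary property.*

- *If $\mathcal P$ has bounded diversity and is closed, then $q_{\mathcal P}(n)=O(\lg n)$.*
- *If $\mathcal P$ has bounded diversity and is not closed, then $q_{\mathcal P}(n)=\Theta(n/\lg n)$.*
- *If $\mathcal P$ has unbounded diversity, then $q_{\mathcal P}(n)=\Omega(n/\lg n)$.*

Heredity is essential. Consider the property of having maximum degree at most 1 and at most $\sqrt n$ edges. It can be verified with $O(\sqrt n\lg n)$ queries by counting the edges and then learning them [3]. It requires $\Omega(\sqrt n/\lg n)$ queries, by Theorem 7 applied to "maximum degree at most 1" on $\lfloor\sqrt n\rfloor$ of the vertices.

## 4 Verifying Monotone Properties

A monotone property has bounded diversity exactly when the matchings in its graphs have bounded size. Indeed, a graph consisting of $p$ disjoint edges has diversity $p$. Conversely, a graph whose matchings have at most $\mu$ edges has a vertex cover of size at most $2\mu$, and hence diversity at most $2\mu+2^{2\mu}$.

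Given a threshold $\Delta$, call a vertex of degree at least $\Delta$ a *hub*. We say that a monotone property $\mathcal P$ is

- **extendable** if, for some $\Delta$, every graph in $\mathcal P$ with at least $\Delta$ vertices stays in $\mathcal P$ when we add a new vertex adjacent to exactly the hubs;
- **saturable** if, for some $\Delta$, every graph in $\mathcal P$ stays in $\mathcal P$ when we add an edge between a hub and another vertex.

Both conditions persist when $\Delta$ is increased. In Propositions 8–10, $\mathcal P$ is monotone, its matchings have at most $\mu$ edges, and $m$ is given by Lemma 4.

**Proposition 8** *$\mathcal P$ is closed if and only if it is extendable.*

*Proof.* Suppose $\mathcal P$ is extendable and contains a template $B$, where we may assume $I\ne\varnothing$. Since matchings are bounded, $B$ vanishes on $I\times I$. Let $R$ be the set of types in $S$ adjacent to some type in $I$. In a hybrid blow-up $F$, the hybrids are pairwise non-adjacent and have all their neighbors in $R$. In the blow-up with $\Delta$ vertices of each type in $I$, every vertex of $R$ is a hub. Extending this blow-up repeatedly gives a graph in $\mathcal P$ that has $F$ as a subgraph. So $\mathcal P$ is closed.

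Now suppose $\mathcal P$ is not extendable. For every $\Delta$ there is a graph $G_\Delta\in\mathcal P$, with at least $\Delta$ vertices, that leaves $\mathcal P$ when extended by a vertex $x$. By Lemma 4, it has an induced subgraph $H$ on fewer than $m$ vertices that already leaves $\mathcal P$ when $x$ is added. Let $R$ be the set of hubs of $G_\Delta$ in $H$. Up to isomorphism, one pair $(H,R)$ occurs for infinitely many $\Delta$.

When $\Delta\ge m(L+1)$, we can greedily choose disjoint sets outside $H$: one set of $L$ neighbors for each $r\in R$, and one further set of $L$ vertices. Deleting unwanted vertices and edges shows that $\mathcal P$ contains $H$ together with $L$ pendant vertices at each $r\in R$ and $L$ isolated vertices.

As $L$ is arbitrary, $\mathcal P$ contains the template with $S=V(H)$, an isolated type $0$, and a pendant type $\hat r$ for each $r\in R$. The hybrid $e_0+\sum_{r\in R}(e_{\hat r}-e_0)$ has the same neighbors in $H$ as $x$. So $\mathcal P$ is not closed. $\square$

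**Proposition 9** *If $\mathcal P$ is not saturable, then $q_{\mathcal P}(n)\ge\lg n-\lg\lg n-O(1)$.*

*Proof.* For every $\Delta$ there is a graph in $\mathcal P$ with a hub $v$ and a non-edge $vx$ whose addition takes it out of $\mathcal P$. Lemma 4 and the pigeonhole argument above give one graph $H$, with non-adjacent vertices $v$ and $x$, such that $H+vx\notin\mathcal P$, while $H$ stays in $\mathcal P$ after adding any number of isolated vertices and pendant vertices at $v$.

We reduce from the index problem, in the manner of the asymmetric bounds of [15]. Alice holds $\xi\in\{0,1\}^N$ and Bob holds $i\in[N]$. A single message from Alice that lets Bob find $\xi_i$ with probability $2/3$ must have $\Omega(N)$ bits, even with shared randomness [12].

Let $N=n-|V(H)|+1$. Form a graph on $(V(H)\setminus\{x\})\sqcup[N]$ with the edges of $H$, where vertex $i$ plays the role of $x$, and with an edge $vj$ whenever $\xi_j=1$. This graph is in $\mathcal P$ iff $\xi_i=0$.

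The answer to a query $Q$ is determined by $\xi$ and the single bit $[i\in Q]$. Using the shared randomness, Alice runs a $q$-query algorithm for every possible sequence of these bits and sends all the answers. There are fewer than $2^{q+1}$ of them. Bob then follows the run that belongs to his index. Hence $2^q\lg n=\Omega(n)$. $\square$

**Proposition 10** *If $\mathcal P$ is saturable, it can be verified with $O(1)$ nonadaptive* **ED** *queries.*

*Proof.* Take $\Delta>2\mu$ witnessing saturability, and put $c=\max(m,2\mu\Delta)$ and $t=2c^2$. If $n<t$, query all pairs. Otherwise throw the vertices independently and uniformly into buckets $V_1,\dots,V_t$. Let $G'$ be the graph on $[t]$ in which $i\ne j$ are adjacent iff $V_i\cup V_j$ contains an edge. Accept iff $G'\in\mathcal P$. Any fixed set of at most $c$ vertices lands in distinct buckets with probability at least $3/4$.

If $G\notin\mathcal P$, it has a subgraph outside $\mathcal P$ on at most $m$ vertices. When these land in distinct buckets, $G'$ contains that subgraph and we reject.

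If $G\in\mathcal P$, let $C$ be a vertex cover of size at most $2\mu$. It contains every hub. Let $Y$ consist of $C$ and the neighbors of the non-hubs in $C$. Then $|Y|\le2\mu\Delta$, and every edge touches a hub or lies inside $Y$. Let $G^+$ be $G$ with each hub joined to all other vertices. By saturability, $G^+\in\mathcal P$.

Suppose $Y$ lands in distinct buckets. Choose an injection $\psi:[t]\to V$ sending the bucket of each $y\in Y$ to $y$, and let $ij$ be an edge of $G'$. If $V_i\cup V_j$ contains a hub, then $\psi(i)$ or $\psi(j)$ is a hub. Otherwise the detected edge lies inside $Y$, so it is $\psi(i)\psi(j)$. Either way $\psi(i)\psi(j)$ is an edge of $G^+$. Thus $G'\in\mathcal P$ and we accept. $\square$

Combining Propositions 8–10 with Theorem 7 gives the trichotomy.

**Theorem 11** *Let $\mathcal P$ be a nontrivial monotone property. If it contains arbitrarily large matchings, then $q_{\mathcal P}(n)=\Omega(n/\lg n)$. Otherwise,*

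$$q_{\mathcal P}(n)=\begin{cases}O(1)&\text{if }\mathcal P\text{ is saturable,}\\ \Theta(\lg n)&\text{if }\mathcal P\text{ is extendable but not saturable,}\\ \Theta(n/\lg n)&\text{if }\mathcal P\text{ is neither.}\end{cases}$$

In particular, below $\lg n$ queries neither counting nor adaptivity helps.

**Corollary 12** *A monotone property that can be verified with $o(\lg n)$ adaptive* **EC** *queries can be verified with $O(1)$ nonadaptive* **ED** *queries.*

We can now settle the three hypotheses of the introduction, with "two" replaced by "at most $k$" for any fixed $k\ge2$. For $\Delta>k$, every hub belongs to every vertex cover of size at most $k$. So the first property is saturable and the second is extendable. The second is not saturable, because joining two hubs of $K_{k,L}$ creates a triangle. The third is not extendable, because extending two large stars with adjacent centers creates a triangle.

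Above $n/\lg n$ there is no further gap in the exponent.

**Proposition 13** *For every $\alpha\in[1,2]$ there is a monotone property with $q_{\mathcal P}(n)=n^{\alpha+o(1)}$.*

*Proof.* The third hypothesis gives $\alpha=1$, and triangle-freeness gives $\alpha=2$ [17]. For $1<\alpha<2$ we run the usual reduction for triangles inside a sparse host graph.

Let $C=\max(10,1/(2-\alpha))$, and let $\Gamma$ be a random bipartite graph with two sides of size $N=\lfloor n/3\rfloor$ and edge probability $N^{\alpha-2}$. With $\theta=t/2N$, the probability that some $t$ vertices span more than $Ct^\alpha$ edges is at most

$$(e/\theta)^t\,(e\theta^{2-\alpha}/C)^{Ct^\alpha}\le\big(e(e/C)^C\big)^t\le100^{-t}.$$

So for large $N$ we can fix a $\Gamma$ with at least $N^\alpha/2$ edges and no such set for any $t$.

Let $\mathcal P$ consist of the triangle-free graphs in which, for every $t$, any $t$ vertices span at most $(2C+1)t^\alpha$ edges. We can verify it with $O(n^\alpha\lg n)$ queries by counting the edges and, unless there are too many, learning the graph [3].

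For the lower bound, duplicate the right side of $\Gamma$, join each right vertex to its duplicate, and pad with isolated vertices. Alice places a subset of $E(\Gamma)$ between the left side and the first copy. Bob places a subset between the left side and the second copy. The density condition always holds, so the graph is in $\mathcal P$ iff the subsets are disjoint. A query costs $O(\lg n)$ bits to simulate, and disjointness requires $\Omega(|E(\Gamma)|)$ bits [11]. Hence $q_{\mathcal P}(n)=\Omega(n^\alpha/\lg n)$. $\square$

| Diversity | Condition | Hereditary | Monotone |
|---|---|---|---|
| bounded | closed | $O(\lg n)$ | $O(1)$ if saturable, otherwise $\Theta(\lg n)$ |
| bounded | not closed | $\Theta(n/\lg n)$ | $\Theta(n/\lg n)$ |
| unbounded | nontrivial | $\Omega(n/\lg n)$, $O(n^2/\lg n)$ [10] | the same bounds |

**Table 1.** The number of **EC** queries needed to verify a property. For monotone properties of bounded diversity, closed is the same as extendable.

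### 4.1 Relation to Fingerprinting

An **EC** query is a fingerprint $x^TAx$ with $x\in\{0,1\}^n$. One might hope to expose hybrids with the richer fingerprints $x^TAy$ of [17], where $x$ and $y$ are integer vectors with polynomially bounded entries. However, in a hybrid blow-up,

$$x^TAy=\Big(\sum_vx_vw_v\Big)^TB\Big(\sum_vy_vw_v\Big)-\ell\Big(\sum_vx_vy_vw_v\Big).$$

This can still be computed from $O(1)$ linear queries, so Proposition 2 survives. In Case 1 of Proposition 3, $x^TAy$ is again a known constant plus a linear query. The algorithms need no change. Theorem 7 therefore holds for these vector-matrix-vector queries too, with the same properties on each side of the gap.

## 5 Discussion

Our classification is incomplete in one respect. For hereditary properties that are not monotone, we have not determined what happens between $O(1)$ and $\Theta(\lg n)$. The binary searches of Theorem 5 isolate individual vertices, whereas some properties may need only a set containing exactly one bad vertex. Is there a hereditary property of complexity $\Theta(\lg\lg n)$?

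Proposition 13 rules out further polynomial gaps but says nothing about logarithmic ones. For instance, can a hereditary property have complexity strictly between $n/\lg n$ and $n$?

Finally, for $r$-uniform hypergraphs the identity (1) would be replaced by a polynomial of degree $r$. It would be interesting to know whether the gap persists there.
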